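# Exponential acceleration of metastable transitions in Ising games with Poisson and Hawkes agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Transitions between metastable equilibria are studied in a mean-field Ising game with several communities, only some of which respond to activity spillover. The responsive agents are assumed to be bistable for every choice of the others, with nondegenerate equilibria. On the initial branch, the stable equilibria are assumed to have finite activity and all saddles to lie sufficiently low. Under these assumptions the exact exponent of the first passage time to the other branch is found. It can be strictly smaller than the free-energy barrier, although the least action equals that barrier. The faster transition uses a stay near a saddle whose duration is proportional to the number of agents, so the eigenvalues at this saddle enter the exponent. For an explicit family of games on the complete graph, the exponent can be an arbitrarily small fraction of the barrier.

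## 1. Introduction

A noisy binary choice game with Gumbel noise has the same equilibria as a mean-field magnet [1–3]. When several equilibria are stable, a population of size $N$ passes between them in a time of order $e^{N\Delta}$, where $\Delta$ is a free-energy barrier. Without detailed balance, the WKB or Freidlin–Wentzell theory replaces $\Delta$ by the least action of a transition trajectory [4]. Eigenvalues at the saddles appear in the pre-exponential factor [5, 6].

Antonov, Leonidov and Semenov [8] added activity spillover of Hawkes type [7] to this game: every change of strategy raises the rate at which agents reconsider their choices. They found an exponential enhancement of transitions at finite times. In [9] they showed by a WKB analysis that, for a homogeneous population, the enhancement disappears at infinite time. They also identified a mode of "excited agents", in which the activity is finite at the stable equilibria but diverges at the saddle, and they proposed the study of multi-dimensional systems.

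The present paper shows that in this mode the exponential enhancement can return if some agents ignore the spillover. Suppose that the system leaves a saddle at rate $\gamma$ and that the activity grows there at rate $\alpha$. A stay of length $N\ell/\alpha$ has probability about $e^{-N\ell\gamma/\alpha}$. It raises the activity to $e^{N\ell}$, which lets the responsive agents cross a barrier of height $\ell$ before the others move. If $\gamma<\alpha$, this can be cheaper than an ordinary fluctuation. Under assumptions (A1)–(A3) below, we prove that the better of these two mechanisms gives the exact exponent. We work with the discrete game throughout.

Long stays near unstable equilibria were studied in [10–13], where stays of logarithmic length produce polynomially rare events. Exponential growth for an exponentially distributed time is a known source of power laws [14]. Activated escape in a self-exciting model was considered in [15]. We know of no earlier result in which stays at a saddle lower the Arrhenius exponent of such a game. The proof adapts perturbed test functions [16], the smoothing of Hamilton–Jacobi subsolutions [17], and the decomposition into excursions of [4].

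## 2. Model

There are $K$ communities of $N$ agents with strategies $\pm1$. Let $m_a$ be the average strategy in community $a$, and let $u=Jm+h$. The matrix $J$ is symmetric, and the inverse temperature is absorbed in $J$ and $h$. An agent of community $a$ becomes active at rate $\lambda_a$ and then chooses $\pm1$ with probability $\frac12(1\pm\tanh u_a)$.

The communities form two nonempty classes. Poisson communities $a\in\mathsf P$ have $\lambda_a=\lambda_0>0$. Hawkes communities $a\in\mathsf H$ have $\lambda_a=\lambda(t)\ge\lambda_0$. In the units of [9], $\lambda$ increases by $2/N$ at every flip and relaxes to $\lambda_0$ at rate $b>0$. We write $m=(x,y)$ for the Poisson and Hawkes components. The generator is

$$
\mathcal Lg=-b(\lambda-\lambda_0)\partial_\lambda g+N\sum_{a,\pm}\lambda_a r_a^\pm(m)\Big[g\big(m\pm\tfrac2Ne_a,\lambda+\tfrac2N\big)-g(m,\lambda)\Big],
$$

where $r_a^\pm=\frac14(1\mp m_a)(1\pm\tanh u_a)$. With $v_a=2(r_a^+-r_a^-)=\tanh u_a-m_a$, the mean-field equations are $\dot m_a=\lambda_av_a$ and

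$$
\dot\lambda=\alpha(m)\lambda+\sigma(m),\qquad \alpha(m)=\sum_{a\in\mathsf H}(1-m_a\tanh u_a)-b. \tag{1}
$$

Here $\sigma=\lambda_0[b+\sum_{a\in\mathsf P}(1-m_a\tanh u_a)]>0$. The equilibria in $m$ are the critical points of

$$
F(m)=\sum_a I(m_a)-\tfrac12 m\cdot Jm-h\cdot m+\text{const},\qquad I'=\operatorname{artanh}.
$$

Our first assumption is that the Hawkes agents are bistable.

**(A1)** For every $x\in[-1,1]^{\mathsf P}$, the function $F(x,\cdot)$ has exactly three critical points, all nondegenerate: two minima $y^\pm(x)$ and a saddle $y^s(x)$. The critical points of $F$ are also nondegenerate.

The three branches are smooth in $x$. We study the transition from $y^-$ to $y^+$. Put

$$
f(x)=F(x,y^-(x)),\qquad D(x)=F(x,y^s(x))-f(x),\qquad \Delta=\min_x\,[f(x)+D(x)],
$$

and choose the constant in $F$ so that $\min f=0$. Then $\Delta$ is the free-energy barrier. By the mountain pass theorem, $\{y:F(x,y)<f(x)+D(x)\}$ has two components, one around each minimum, and both have $y^s(x)$ in their closure. As $x$ varies they form two disjoint open valleys $G^\pm$.

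Let $Z$ be the finite set of critical points of $f$. We identify $z\in Z$ with $(z,y^-(z))$. By (1) there are two cases:

- If $\alpha(z)<0$, the activity at $z$ tends to $\lambda_z=\sigma(z)/|\alpha(z)|$.
- If $\alpha(z)\ge0$, the activity at $z$ grows without bound.

The next assumption is the analogue of Modes 1 and 2 of [9].

**(A2)** $\alpha(z)<0$ at every local minimum $z$ of $f$.

At high activity, $y$ follows $y^-(x)$. The linearization of the remaining motion at $z$ is $-M\nabla^2f(z)$, where $M=\lambda_0\operatorname{diag}(1-z_a^2)_{a\in\mathsf P}$. Let $\kappa_j$ be the eigenvalues of $M\nabla^2f(z)$, and let $\kappa_j^-=\max(-\kappa_j,0)$. Define

$$
\gamma(z)=\sum_j\kappa_j^-,\qquad
\rho(z)=\begin{cases}\gamma(z)/\alpha(z),&\alpha(z)>0,\\ \infty,&\alpha(z)\le0.\end{cases}
$$

By (A2), $\rho(z)>0$. Finally, introduce the Hamiltonians

$$
H_a(m,p)=\sum_\pm r_a^\pm(m)(e^{\pm2p}-1),\qquad \bar H(x,p)=\lambda_0\sum_{a\in\mathsf P}H_a\big((x,y^-(x)),p_a\big).
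$$

Let $V(x,x')$ be the infimum of the action $\int\sup_p[p\cdot\dot x-\bar H(x,p)]\,dt$ over piecewise $C^1$ paths from $x$ to $x'$ in the open cube, of any finite duration.

## 3. Transition between metastable equilibria

### 3.1. Exponential factor of the transition time

Fix $r_0>0$ so small that $\mathcal T=\{|y-y^+(x)|<r_0\}$ lies in $G^+$, and let $\tau$ be the hitting time of $\mathcal T$. For $z\in Z$ with $\rho(z)<1$ put

$$
\Gamma_z=f(z)+\inf_x\big[V(z,x)+\rho(z)D(x)\big],
$$

and let

$$
\Gamma=\min\Big\{\Delta,\ \min_{z:\,\rho(z)<1}\Gamma_z\Big\}. \tag{2}
$$

The three terms of $\Gamma_z$ pay for reaching the saddle $z$, for carrying the activity from $z$ to $x$, and for accumulating at $z$ the activity $e^{ND(x)}$ needed to cross at $x$.

The last assumption ensures that the initial branch is explored before it is left.

**(A3)** $\bar f:=\max_{z\in Z}f(z)<\Gamma$.

If $f$ is a double well with a single saddle $z$, this says only that $f(z)<\Delta$.

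**Theorem.** *Assume (A1)–(A3). As $N\to\infty$, let $m(0)$ converge to a local minimum $z\in Z$ and let $\lambda(0)$ stay bounded. Then*

$$
\frac1N\log\mathbb E\tau\to\Gamma,\qquad\text{and}\qquad \frac1N\log\tau\to\Gamma\ \text{ in probability}.
$$

Since $\bar H(x,\nabla f)=0$, we have $V(z,x)\ge f(x)-f(z)$. Hence

$$
\min\{1,\min_z\rho(z)\}\,\Delta\le\Gamma\le\Delta. \tag{3}
$$

Thus there is no exponential acceleration if $\alpha(z)\le\gamma(z)$ at every saddle, even when the activity diverges there. There is acceleration as soon as $f(z)+\rho(z)D(z)<\Delta$ at some saddle.

This happens already on the complete graph. Take $J_{ab}=3/4$ for all $a,b$. Let there be $n$ Hawkes communities with $h_a=0$, and one Hawkes and one Poisson community with $h_a=3n/4$. Let $m_0>0$ solve $m_0=\tanh(3m_0/2)$, so that $1-m_0^2\approx0.26$.

**Corollary.** *Fix $\lambda_0>0$ and $b>1-m_0^2$. For all large $n$ this game satisfies (A1)–(A3). If $b>1-2\lambda_0$, then $\Gamma=\Delta$ for all large $n$. If $b<1-2\lambda_0$, then*

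$$
\lim_{n\to\infty}\frac\Gamma\Delta=\frac{2\lambda_0}{1-b}<1 .
$$

Sections 3.2 and 3.3 construct the two transition mechanisms. Sections 3.4 and 3.5 show that nothing is faster and complete the proof of the theorem. The corollary is proved in Section 3.6.

### 3.2. Trajectories of finite duration

Choose $m_*<1$ with $\operatorname{artanh}m_*>\max_{a,m}|u_a|$, and put $Q=[-m_*,m_*]^K$. Outside $[-m_*,m_*]$, replace $I$ by an even function, smooth on $[-1,1]$, with $0<I''(s)\le(1-s^2)^{-1}$. All critical points lie inside $Q$, so this changes neither the branches nor any term of (2). We use the modified $F$, $f$ and $G^\pm$ until Section 3.6. The set $\mathcal T$ still lies in $G^+$.

The function $H_a(m,\cdot)$ is uniformly convex on bounded sets. It vanishes at $0$ and is nonpositive at $\partial_aF$. Therefore

$$
H_a(m,s\,\partial_aF)\le-c\,s(1-s)(\partial_aF)^2\quad(0\le s\le1),\qquad v_a\partial_aF\le-c(\partial_aF)^2. \tag{4}
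$$

Also $|v_a|\le C|\partial_aF|$.

Fix a small $\delta>0$. We write $X\lesssim X'$ if $X\le e^{\varepsilon(\delta)N}X'$ for large $N$, where $\varepsilon(\delta)\to0$ as $\delta\to0$. The constants in $O(\delta)$ and $O(\delta^2)$ depend only on the game. Other constants may depend on $\delta$, but never on $N$. Put

$$
U=F-f,\qquad \eta=y-y^-(x),\qquad d=\operatorname{dist}(m,Z),\qquad G=\{m\in G^-:U<D-\delta\}.
$$

By (A1), on $G$ we have

$$
U\asymp|\nabla_yU|^2\asymp|\eta|^2,\qquad|\nabla_xU|\le C|\eta|,\qquad d\asymp|\nabla F|\asymp|\nabla f|+|\eta|. \tag{5}
$$

A *trajectory* is a solution, on a finite time interval, of

$$
\dot m_a=2(j_a^+-j_a^-),\qquad\dot\lambda=-b(\lambda-\lambda_0)+2\sum_{a,\pm}j_a^\pm,\qquad j_a^\pm=\lambda_ar_a^\pm e^{\pi_a^\pm(t)},
$$

with piecewise continuous controls $\pi_a^\pm$. Its *cost* is $\int\sum_{a,\pm}(\pi_a^\pm j_a^\pm-j_a^\pm+\lambda_ar_a^\pm)\,dt$.

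We use the standard large deviation lower bound [18]. Given a trajectory of cost $S$ and $\epsilon>0$, the process started close enough to its initial state stays within $\epsilon$ of it with probability at least $e^{-N(S+\epsilon)}$ for large $N$. This follows from the law of large numbers for the controlled law $\tilde{\mathbb P}$ and the relative entropy inequality

$$
\log\mathbb P(E)\ge-\frac{\operatorname{Ent}(\tilde{\mathbb P}\,|\,\mathbb P)+\log2}{\tilde{\mathbb P}(E)}. \tag{6}
$$

A finite covering makes such bounds uniform over compact sets of initial states.

The following three kinds of trajectories all obey (1).

- *Relaxation* has $j_a^\pm=\lambda_ar_a^\pm$. It costs nothing, decreases $F$ and preserves $Q$.
- *Reversed relaxation* has $j_a^\pm=\lambda_ar_a^\mp$, so that $\dot m_a=-\lambda_av_a$. Inside $Q$ its cost equals the increase of $F$.
- A *local move* joins two points within a small distance $\epsilon$ of a critical point of $F$, at cost at most $C\epsilon^2$. Either its initial activity or a large final activity $\bar\lambda$ may be prescribed, and $C$ does not depend on $\bar\lambda$.

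To construct a local move, bring $y$ onto the branch through the critical point in time $1/\bar\lambda$, travel along the branch in unit time, and leave it in time $1/\bar\lambda$. Use $j_a^\pm=\lambda_ar_a^\pm\pm\frac14(\dot m_a-\lambda_av_a)$. By (1), $\lambda\asymp\bar\lambda$ throughout. The cost is at most $C\int\sum_a(\dot m_a-\lambda_av_a)^2\lambda_a^{-1}dt\le C\epsilon^2$.

If $\alpha(z)<0$, any two states near $(z,\lambda_z)$ can also be joined at small cost. Indeed, $(\dot m,\dot\lambda)$ is a surjective affine function of the fluxes $j_a^\pm$.

**Lemma 1.** *Let $\mathcal C$ be a component of $\{F<L\}$, let $m\in\mathcal C$, and let $\epsilon>0$.*

*(a) From any state $(m,\lambda)$, a local minimum of $F$ in $\mathcal C$ can be reached at cost at most $\epsilon$.*

*(b) If $\mathcal C\subset G^-$ and $m\in Q$, there are a local minimum $z\in\mathcal C$ and an activity $\lambda'$ such that $(m,\lambda')$ can be reached from every $(z,\lambda)$ at cost at most $F(m)-f(z)+\epsilon$.*

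*Proof.* (a) By (4), relaxation comes arbitrarily close to a critical point. If this point is a minimum, finish with a local move. Otherwise move locally to a point below its level and repeat. There are only finitely many critical values.

(b) We use induction on the number of critical values not exceeding $F(m)$. Given a continuous activity on $[0,T]$, solve $\dot m_a=-\lambda_av_a$ backwards from the endpoint $m$. Then solve (1) forwards from $\lambda(0)=\lambda_0$. This defines a continuous compact map of the set of continuous functions with values in $[\lambda_0,Ce^{CT}]$ into itself. By Schauder's theorem, some reversed relaxation of duration $T$ ends at $m$. It lies in the compact set $\mathcal C\cap Q\cap\{F\le F(m)\}$.

Along a sequence $T\to\infty$, these trajectories converge locally uniformly to a reversed relaxation on $[0,\infty)$. On the limit, $F$ increases. Moreover $\int(|\nabla f|^2+U)\,dt<\infty$, by (4) and by (5) with a smaller $\delta$ if necessary. Since $x$ is Lipschitz in time, it converges to some $z'\in Z$. Since $\liminf U=0$ and $F$ is monotone, $F\to f(z')$ and $U\to0$. Thus the limit trajectory tends to $z'$. By (1), its activity tends to $\lambda_{z'}$ if $\alpha(z')<0$, and to infinity otherwise.

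If $z'$ is a minimum, take $z=z'$. Otherwise apply the induction hypothesis to a point near $z'$ and below its level, and reach $z'$ by a local move. Now wait at $z'$, at no cost. The activity either approaches $\lambda_{z'}$ or passes through all large values.

For large $t$, and then large $T$, we can therefore join the trajectory of duration $T$ at its time $t$ at arbitrarily small cost. Following it to $m$ costs $F(m)-f(z')$, up to an arbitrarily small error. Finally, $(z,\lambda_z)$ can be reached from every $(z,\lambda)$ at small cost, so $\lambda'$ need not depend on $\lambda$. ∎

Let $x$ minimize $f+D$. Then $(x,y^s(x))$ is a critical point of $F$ at level $\Delta$, and both valleys contain nearby points with $F<\Delta$. Each component of $\{F<\Delta\}$ lies in one valley. Lemma 1(b), a local move and Lemma 1(a) give the upper bound in

$$
\inf\{f(z)+\text{cost of a trajectory from a local minimum }z\in Z\text{ to }\mathcal T\}=\Delta. \tag{7}
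$$

The lower bound holds because the trajectory leaves $G^-$ at a level $F\ge\Delta$, while $H_a(m,\partial_aF)\le0$ implies that the cost is at least the increase of $F$. So the least action predicts the exponent $\Delta$ for all $b$ and $\lambda_0$ satisfying (A2), in line with [9].

Next consider the *frozen chain*: the process $y$ with $x$ fixed and unit activity.

**Lemma 2.** *(a) There is $s_0$ such that, from any $m$, the frozen chain reaches $\mathcal T\cup\{m\in G:U\le\delta\}$ by time $s_0$ with probability $\gtrsim1$. It reaches $\mathcal T$ by time $s_0$ with probability $\gtrsim e^{-ND(x)}$.*

*(b) From any state with $\lambda\ge e^{N(D(x)-3\sqrt\delta)}$, we have $\mathbb P(\tau\le1)\gtrsim1$.*

*Proof.* (a) Relaxation, with a small push at $y^s$ if needed, leads arbitrarily close to $y^+$ or $y^-$. Points of $G^-$ next to $y^s$ relax to $y^-$. Reversing such a path and adding two small pushes, we pass from $y^-$ into $G^+$ at cost at most $D(x)+\delta$, and then relax to $\mathcal T$. Compactness gives uniformity in $m$.

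(b) With probability $e^{-\lambda_0|\mathsf P|}$, no Poisson agent becomes active during $[0,1/N]$. Given this, $y$ is the frozen chain run for the time $\int_0^{1/N}\lambda\,dt\ge\lambda(0)/2N$. Apply (a) on consecutive intervals of length $s_0$. ∎

To see that a smaller activity does not suffice, put $\Psi=e^{(1-\delta)N(U-D)}$. By (4) and (5),

$$
\mathcal L\Psi/\Psi\le CN+\lambda(C-cN|\eta|^2)\quad\text{on }G.
$$

The right side is negative when $U\ge\delta$ and $\lambda$ exceeds a constant $\Lambda_0$. Since $U-D\le F-\Delta$, we obtain on $G$

$$
\mathcal L\Psi\le\lambda e^{-N(D(x)-O(\delta))}\quad(\lambda\ge\Lambda_0),\qquad\mathcal L\Psi\lesssim e^{N(F-\Delta)}\quad(\lambda\le\Lambda_0). \tag{8}
$$

At the exit from $G$ we have $\Psi\ge e^{-\delta N}$. Dynkin's formula now gives the following.

**Lemma 3.** *Start in $G$ with $U\le\delta$. The probability of leaving $G$ before time $N^2$, while $\Lambda_0\le\lambda\le e^{N(D(x)-\sqrt\delta)}$ has held throughout, tends to zero. With a larger $\Lambda_0$, this remains true if the rates of the Poisson communities are multiplied by bounded factors.*

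### 3.3. Long stay at a saddle

Near $z\in Z$, choose linear coordinates $\xi$ for $x-z$ in which $M$ is the identity and $\nabla^2f(z)=\operatorname{diag}(\kappa_j)$. With momenta in the dual coordinates,

$$
\bar H(x,p)=\sum_jp_j(p_j-\kappa_j\xi_j)+O(|p|^3+|\xi|^3). \tag{9}
$$

On the branch $y^-$, the vector $v_{\mathsf H}$ vanishes and the matrix $\partial_yv_{\mathsf H}=-\operatorname{diag}(1-y_a^2)\nabla_y^2F$ is invertible. Put $A(x)=-\lambda_0\,\partial_yv_{\mathsf P}\,(\partial_yv_{\mathsf H})^{-1}$, evaluated on the branch. Then

$$
\lambda_0v_{\mathsf P}(m)+A(x)v_{\mathsf H}(m)=\lambda_0v_{\mathsf P}(x,y^-(x))+O(|\eta|^2). \tag{10}
$$

**Lemma 4.** *Let $\rho(z)<1$. For every sufficiently large fixed $\lambda$, uniformly over initial states in a neighborhood of $(z,\lambda)$,*

$$
\mathbb P(\tau\le N^2/2)\gtrsim e^{-N(\Gamma_z-f(z))}.
$$

*Proof.* Choose a path from $z$ to a point $x_1$ whose action $S$ satisfies $S+\rho(z)D(x_1)\le\Gamma_z-f(z)+\delta$. Cutting it short, we may assume that $D\ge D(x_1)$ along it. Put

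$$
\ell=D(x_1)-2\sqrt\delta,\qquad T=N\ell/\alpha(z).
$$

We change only the rates of the Poisson communities.

*Holding at the saddle.* Up to time $T$, multiply these rates by $e^{\pm2p_a(x)}$, where $p$ is the gradient of $-\frac12\sum_j\kappa_j^-\xi_j^2$. On the branch, the new drift is $\dot\xi_j=-|\kappa_j|\xi_j+O(|\xi|^2)$. Relative entropy accumulates at the rate

$$
\mathcal K=N\sum_j(\kappa_j^-)^2\xi_j^2+O(N|\xi|^2d).
$$

Consider

$$
\Theta=\psi+\frac{\nabla\psi\cdot A\eta+\delta U}{\lambda},\qquad\psi=\frac12\sum_j(\kappa_j^-+\delta)\xi_j^2 .
$$

Let $\tilde{\mathcal L}$ be the new generator. Taylor's formula, (4), (5) and (10) give, on $G$,

$$
\begin{aligned}
N\tilde{\mathcal L}\Theta\le{}&-N\sum_j(\kappa_j^-+\delta)|\kappa_j|\xi_j^2-c\delta N|\eta|^2+\gamma(z)+O(\delta)\\
&+O\Big(N|\xi|d^2+\frac{Nd^2+1}\lambda+d+\frac1N\Big).
\end{aligned}
$$

Choose $\epsilon$ small and then $\Lambda_1$ large, above the constant of Lemma 3. In the region $\{m\in G,\ |\xi|<\epsilon,\ \lambda>\Lambda_1\}$ we obtain

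$$
N\tilde{\mathcal L}\Theta+\mathcal K+cNd^2\le\gamma(z)+O(\delta). \tag{11}
$$

We may also assume that, for $\lambda\ge\Lambda_1$, we have $\Theta\ge-\delta$ everywhere and $\Theta\ge\delta\epsilon^2/4$ where $|\xi|\ge\epsilon$. Start so close to $z$ that $\Theta<\delta\epsilon^2/8$ and $U\le\delta$. Let $T'$ be the minimum of $T$ and the exit time from the region. Integrating (11),

$$
\tilde{\mathbb E}\int_0^{T'}\mathcal K\,dt\le N\big(\rho(z)\ell+O(\delta)\big),\qquad\tilde{\mathbb E}\int_0^{T'}d^2\,dt\le C. \tag{12}
$$

We now rule out the three ways of leaving the region. By (12), the martingale part of $\Theta$ up to $T'$ has variance $O(1/N)$. Since $|\Theta|\le Cd^2$, the drift of $\Theta$ is negative when $\Theta\ge\delta\epsilon^2/8$. By Doob's inequality, exit through $|\xi|=\epsilon$ has probability $o(1)$.

The drift of $\log\lambda$ is $\alpha(m)+O(1/\lambda)$, which differs from $\alpha(z)$ by at most $\delta+Cd^2$. Its martingale part has variance $O(1)$. Hence, with probability at least $1-\delta$,

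$$
\big|\log(\lambda(t)/\lambda(0))-\alpha(z)t\big|\le\delta t+C_1\qquad(t\le T'),
$$

where $C_1$ does not depend on $\lambda(0)$. If $\lambda(0)>e^{C_1}\Lambda_1$, this excludes exit through $\lambda=\Lambda_1$.

The same estimate keeps $\lambda$ below $e^{N(D(x)-\sqrt\delta)}$, so Lemma 3 excludes exit from $G$. With probability at least $1-2\delta$, therefore, the process is still in the region at time $T$ and $\lambda(T)=e^{N(\ell+O(\delta))}$. Otherwise we stop changing the rates.

*Carrying the activity.* After time $T$, multiply the rates by $e^{\pm2p_a(t)}$, where $p(t)$ is the momentum along the chosen path. Stop at the end of the path or on exit from $G$. This stage has bounded duration, so $\log\lambda$ changes by $O(1)$ with probability tending to one.

Since $\tilde{\mathcal L}(U/\lambda)\le-c|\eta|^2+o(1)$, the integral of $|\eta|^2$ over this stage tends to zero in probability. By Gronwall's inequality, $x$ follows the path within $C\epsilon+o(1)$, where $C$ depends only on the path. For $\epsilon$ small enough, this distance is at most $\delta$ and the added entropy is at most $N(S+\delta)$. Lemma 3, applied to both stages together, again excludes exit from $G$.

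With probability at least $1-3\delta$ we thus reach a state with $\lambda\ge e^{N(D(x)-3\sqrt\delta)}$ in time $O(N)$. The total entropy is at most $N(\Gamma_z-f(z)+O(\delta))$. Apply (6) and Lemma 2(b). ∎

### 3.4. Lyapunov functions

Call a smooth function $\psi(x)$ on the closed cube *admissible* if $\bar H(x,\nabla\psi)\le-c|\nabla f|^2$ and, at every $z\in Z$,

$$
\nabla\psi(z)=0,\qquad\operatorname{tr}\big(M\nabla^2\psi(z)\big)\le-\gamma(z)+\delta^2 .
$$

**Lemma 5.** *(a) There are admissible functions $\psi_0$ arbitrarily $C^1$-close to $(1-\delta)f$.*

*(b) If $\rho(z)<1$, there is an admissible $\psi_z$ with $\psi_z\ge-\rho(z)D-O(\delta)$ everywhere and $\psi_z\le f(z)-\Gamma_z+O(\delta)$ for $|x-z|\le\delta$.*

*Proof.* Suppose first that $\bar H(x,\nabla\psi)\le-c|\nabla f|^2$ and that $\psi=sf+\text{const}$ near each point of $Z$, with $0<s<1$. Near such a point choose $s_j\in(0,1)$, close to $1$ if $\kappa_j<0$ and close to $0$ if $\kappa_j>0$. Add to $\psi$ the function

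$$
\tfrac12\chi(\xi)\sum_j(s_j-s)\kappa_j\xi_j^2 .
$$

Here $0\le\chi\le1$ equals $1$ near the origin, has arbitrarily small support, and has $|\xi||\nabla\chi|$ arbitrarily small. A slowly varying function of $\log|\xi|$ has these properties.

Up to an arbitrarily small multiple of $|\xi|$, the new gradient has components $s_j'\kappa_j\xi_j$, with $s_j'$ between $s$ and $s_j$. By (9), the strict inequality for $\bar H$ is preserved. The trace becomes $\sum_js_j\kappa_j\le-\gamma+\delta^2$. So a $C^1$-small change makes $\psi$ admissible. By (4), this proves (a).

For (b), put $\varphi(x)=-\inf_{x'}[V(x,x')+\rho(z)D(x')]$. Then $-\rho(z)D\le\varphi\le0$ and $\varphi(z)=f(z)-\Gamma_z$. Moreover $\varphi(x')-\varphi(x)\le V(x,x')$. Hence $\varphi$ is locally Lipschitz in the open cube, and $\bar H(x,\nabla\varphi)\le0$ almost everywhere.

Compose $\varphi$ with a smooth function that is within $\delta$ of the identity, has slope in $[0,1]$, and is constant near each value of $\varphi$ on $Z$. By convexity the inequality is preserved, and $\varphi$ is now constant near each point of $Z$.

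Let $\varphi_\epsilon(x)$ be the average of $\varphi(x')$, where $x'=(1-\epsilon)x+\epsilon w$ and $w$ has a smooth density with compact support in the open cube. We have $r_a^\pm(x)\le(1+C\epsilon)r_a^\pm(x')$ on the branch. Therefore $\bar H(x',p)\le0$ implies $\bar H(x,p)\le C\epsilon$, and convexity gives $\bar H(x,\nabla\varphi_\epsilon)\le C\epsilon$.

Put $\psi=(1-\delta)\varphi_\epsilon+\delta f/2$. Then $\bar H(x,\nabla\psi)\le C\epsilon-c\delta|\nabla f|^2$. Also $\psi-\delta f/2$ is locally constant on a neighborhood of $Z$ that does not depend on small $\epsilon$. For small $\epsilon$, the first part of the proof applies. ∎

For a large constant $\Lambda\ge\Lambda_0$, define

$$
B_z=\{|m-z|\le\delta,\ \lambda\le\Lambda\},\qquad B=\bigcup_{z\in Z}B_z .
$$

**Lemma 6.** *One can choose $\psi_0$ so that the following holds for every sufficiently large $\Lambda$ and all large $N$.*

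*(a) Let $\psi$ be $\psi_0$ or one of the $\psi_z$, and let $\delta\le q\le1$. For $\lambda\ge\Lambda$ there is a function $g_{\psi,q}=\lambda^qe^{N(\psi+O(\delta))}$ with $\mathcal Lg_{\psi,q}\le-cg_{\psi,q}$ for $m\in G$, except in the $\delta$-balls around the points $z'\in Z$ with $(1-\delta)\rho(z')<q$.*

*(b) There is $g_0$ with $\mathcal Lg_0\le-cg_0$ for $m\in G$ and $(m,\lambda)\notin B$. Within one jump of $G$ it satisfies $g_0\gtrsim e^{Nf}$, and $g_0\gtrsim e^{NF}$ if $\lambda\le\Lambda_0$. Within one jump of $B_z$ it satisfies $g_0\lesssim e^{Nf(z)}$.*

*Proof.* Consider $g=\lambda^qe^{N(\psi+W/\lambda)}$. Suppose that $W(m,\lambda)$ and $\nabla_mW$ vanish on $Z$, and that $W$ has bounded derivatives in $m$ and $\log\lambda$ up to third order. Let $z'$ be the point of $Z$ nearest to $m$. Since $v$, $\nabla\psi$ and $\nabla_mW$ are $O(d)$, Taylor's formula gives

$$
\begin{aligned}
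\frac{\mathcal Lg}g={}&N\,\Xi(W)+\operatorname{tr}\big(M\nabla^2\psi(z')\big)+\sum_{a\in\mathsf H}(1-z_a'^2)\,\partial_a^2W(z',\lambda)+q\alpha(z')\\
&+O\Big(d+\frac{Nd^2+1}\lambda+\frac1N\Big),
\end{aligned} \tag{13}
$$

where

$$
\Xi(W)=\lambda_0\sum_{a\in\mathsf P}H_a(m,\partial_a\psi)+v_{\mathsf H}\cdot\nabla_yW .
$$

(a) Take $W=\nabla\psi\cdot A\eta+(\delta^2+k|\nabla\psi|^2)U$. By (4), (5) and (10),

$$
\Xi(W)\le\bar H(x,\nabla\psi)+C\big(|\nabla\psi||\eta|^2+|\nabla\psi|^2|\eta|\big)-c\big(\delta^2+k|\nabla\psi|^2\big)|\eta|^2 .
$$

Since $|\nabla\psi|\le C|\nabla f|$, Young's inequality gives $\Xi(W)\le-cd^2$ for large $k$. For large $\Lambda$, (13) becomes

$$
\mathcal Lg/g\le-cNd^2-\gamma(z')+q\alpha(z')+O(\delta^2).
$$

This is at most a negative constant if $d\ge\delta$. The same is true for $d<\delta$ if $\delta\le q\le(1-\delta)\rho(z')$. At the minima this uses (A2).

(b) Take $\psi=\psi_0$ and $q=\delta$. Put $\omega=k'/(k'+\lambda)$ and $W'=(1-\delta)\lambda\omega U$, with $k'$ large. Define $g_0$ using

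$$
\theta(\lambda/\Lambda)W+\big(1-\theta(\lambda/\Lambda)\big)W'
$$

in place of $W$. Here $\theta$ increases smoothly from $0$ on $[0,\frac12]$ to $1$ on $[1,\infty)$. If $k'\ge\Lambda_0/\delta$ and $\Lambda$ is large, the stated bounds on $g_0$ hold. For $\lambda\ge\Lambda$, the inequality is part (a).

For $\lambda\le\Lambda/2$, put $\Theta=\psi_0+(1-\delta)\omega U$ and $e=\nabla\psi_0-(1-\delta)\nabla f$. Then

$$
\mathcal Lg_0/g_0=N\Big[\sum_a\lambda_aH_a(m,\partial_a\Theta)+O(\lambda|\partial_\lambda\Theta|)\Big]+O(1).
$$

The derivatives satisfy

$$
\nabla_x\Theta=(1-\delta)\nabla_xF+e+O((1-\omega)|\eta|),\qquad\nabla_y\Theta=(1-\delta)\omega\nabla_yF,\qquad\lambda|\partial_\lambda\Theta|\le(1-\omega)U .
$$

Using (4), $|v_a|\le C|\partial_aF|$ and $\lambda\omega=k'(1-\omega)$, we bound the bracket by

$$
-c|\nabla_xF|^2-(ck'-C)(1-\omega)|\eta|^2+C|e|^2 .
$$

For large $k'$ we have $k'(1-\omega)\ge\lambda_0/2$, so this is at most $-cd^2+C|e|^2$. The constants depend on neither $k'$ nor $\psi_0$. Choose $\psi_0$ so that this bound is negative for $d\ge\delta$.

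For $\Lambda/2\le\lambda\le\Lambda$, with $\Lambda\ge2k'$, we have

$$
\Xi(W')\le\bar H(x,\nabla\psi_0)+C|\nabla\psi_0||\eta|-ck'|\eta|^2\le-cd^2
$$

after increasing $k'$. Since $\Xi$ is affine, the interpolated function satisfies the same bound. Its derivatives are bounded uniformly in $\Lambda$. Hence (13) gives $\mathcal Lg_0/g_0\le-cN\delta^2+C$ outside $B$. ∎

### 3.5. Excursions and the transition time

Let $\zeta$ be the first time at which $m\notin G$ or $\lambda\ge e^{ND(x)}$. Clearly $\zeta\le\tau$. An *excursion* from $B_z$ starts with a jump out of $B_z$ and ends at the next visit to $B$ or at $\zeta$.

**Lemma 7.** *Let $T$ be the duration of an excursion from $B_z$. Uniformly in its starting state and in $L$,*

$$
\mathbb ET\lesssim e^{Nf(z)},\qquad\mathbb P\Big(\max_{t\le T}f(x(t))\ge L\Big)\lesssim e^{N(f(z)-L)},\qquad\mathbb P(T=\zeta)\lesssim e^{N(f(z)-\Gamma)}.
$$

*Proof.* By Lemma 6(b), for every stopping time $T'\le T$,

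$$
\mathbb E\Big[g_0(T')+\int_0^{T'}g_0\,dt\Big]\lesssim e^{Nf(z)}. \tag{14}
$$

This gives the first two bounds.

Put $Y=\min(1,\lambda e^{-ND(x)})$. At time $\zeta$, either $Y=1$ or $\Psi\ge e^{-\delta N}$. By (8) and (14),

$$
\mathbb P(T=\zeta)\lesssim e^{N(f(z)-\Delta)}+\mathbb E\Big[Y(T)+\int_0^TY\,dt\Big]. \tag{15}
$$

When $\lambda\le\Lambda$ we have $Y\lesssim e^{-N\Delta}g_0$, so these times contribute $\lesssim e^{N(f(z)-\Delta)}$.

The remaining times form *bursts*. A burst starts at time $0$ or with a jump across $\Lambda$, and it ends on return to $\Lambda$ or at $T$. Jumps from $\{\lambda\le\Lambda\}$ occur at rate $O(N)$. By (14), the expected sum of $e^{Nf(x)}$ over the starting points of all bursts is therefore $\lesssim e^{Nf(z)}$. It suffices to show that a burst starting at $x$ contributes $\lesssim e^{N(f(x)-\Gamma)}$ to (15).

List the points with $\rho<1$ as $z_1,\dots,z_n$, in nondecreasing order of $\rho$. Measure time from the start of the burst. Let $S_j$ be the first time with $|m-z_j|\le\delta$. Let $T_1$ be the end of the burst, and put $T_{j+1}=T_j\wedge S_j$. The burst consists of $[0,T_{n+1}]$ and of the intervals $[S_j,T_j]$ with $S_j<T_j$.

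On $[0,T_{n+1}]$, Lemma 6(a) applies to $g_{\psi_0,1-\delta}$, and

$$
Y\le(\lambda e^{-ND})^{1-\delta}\lesssim e^{-N\Delta}g_{\psi_0,1-\delta}.
$$

This interval and its endpoint contribute $\lesssim e^{N(f(x)-\Delta)}$.

Now put $q=(1-\delta)\rho(z_j)$. Up to $T_j$, Lemma 6(a) applies with this $q$ to both $\psi_0$ and $\psi_{z_j}$. The first function gives

$$
\mathbb E\big[\lambda(S_j)^q;\ S_j<T_j\big]\lesssim e^{N(f(x)-f(z_j))}.
$$

The second satisfies $Y\le(\lambda e^{-ND})^q\lesssim g_{\psi_{z_j},q}$, and at time $S_j$ it is $\lesssim\lambda(S_j)^qe^{N(f(z_j)-\Gamma_{z_j})}$. By the strong Markov property, $[S_j,T_j]$ and its endpoint contribute $\lesssim e^{N(f(x)-\Gamma_{z_j})}$. ∎

Consider a partition $Z=Z_1\cup Z_2$ into nonempty sets, and write $B^i=\bigcup_{z\in Z_i}B_z$. Let $\Phi$ be the least level at which a component of $\{f\le\Phi\}$ meets both $Z_1$ and $Z_2$. This is a critical value, so $\Phi\le\bar f<\Delta$.

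**Lemma 8.** *For sufficiently large $\Lambda$ the following holds.*

*(a) For every partition there is $z\in Z_1$ such that, from every state of $B_z$, the process reaches $B^2$ within a bounded time $T_0$ with probability $\gtrsim e^{N(f(z)-\Phi)}$.*

*(b) There is $z_*\in Z$ such that $\mathbb P(\tau\le N^2)\gtrsim e^{N(f(z_*)-\Gamma)}$ from every state of $B_{z_*}$.*

*(c) From every state, the process reaches $B$ or $\mathcal T$ by time $2N^2$ with probability $\gtrsim1$.*

*Proof.* (a) The component in the definition of $\Phi$ consists of closures of components of $\{f<\Phi\}$, joined at critical points of level $\Phi$. Each component of $\{f<\Phi\}$ meets exactly one class. Hence some critical point $z'$ of level $\Phi$ lies in the closure of a component of the other class. Since $\Phi<\Delta$, this component lifts to a component of $\{F<\Phi\}$ inside $G^-$.

If $z'\in Z_1$, take $z=z'$. Enter the component by a local move, use Lemma 1(a), and let the activity relax. If $z'\in Z_2$, use a local move and Lemma 1(b) to pass from a minimum $z$ of the component to a point within $\delta/2$ of $z'$. Take $\Lambda$ larger than the finitely many final activities, which do not depend on $\Lambda$.

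(b) If $\Gamma=\Delta$, use a local move and the trajectory constructed for (7). If $\Gamma=\Gamma_z$, reach $z$ from a minimum by Lemma 1(b), wait until the activity is large, and apply Lemma 4.

(c) For $\lambda\le\Lambda$, use Lemma 1(a) and let the activity relax. For $\lambda>\Lambda$, no Poisson agent becomes active during a time $2s_0/\Lambda$ with probability at least $e^{-\delta N}$, provided $\Lambda$ is large. By Lemma 2(a), we reach $\mathcal T$ or a point of $G$ with $U\le\delta$ with probability $\gtrsim1$.

From such a point, the activity is outside the interval $(\Lambda,e^{N(D(x)-\sqrt\delta)})$ at some time before $N^2$, with probability $1-o(1)$. Indeed, an earlier exit from $G$ is excluded by Lemma 3. Remaining in $G$ and in this interval until time $N^2$ has probability at most $e^{CN-cN^2}$, by Lemma 6(b). Conclude by the case $\lambda\le\Lambda$ or by Lemma 2(b). ∎

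*Proof of the theorem.* For large $\Lambda$ the initial state lies in $B$. The following estimates hold uniformly over initial states in $B$. For a finite horizon $t_N$, put

$$
w_z=e^{Nf(z)}\,\mathbb E\int_0^{\zeta\wedge t_N}\mathbf 1_{B_z}\,dt .
$$

The expected number of excursions from $B_z$ begun by time $\zeta\wedge t_N$ is at most $CNe^{-Nf(z)}w_z$. By Lemma 7,

$$
\mathbb E(\zeta\wedge t_N)\lesssim\max_Z w,\qquad\mathbb P(\zeta\le t_N)\lesssim e^{-N\Gamma}\max_Z w. \tag{16}
$$

Fix a partition. A passage from $B^2$ to $B^1$ contains an excursion from $B^2$ on which $f$ reaches $\Phi-O(\delta)$. The expected number of such passages before $\zeta\wedge t_N$ is therefore $\lesssim e^{-N\Phi}\max_{Z_2}w$. The number of passages in the other direction exceeds their number by at most one.

Let $z$ be the point in Lemma 8(a). Suppose that the process is in $B_z$ at a time $t<\zeta\wedge t_N$ and reaches $B^2$ by $t+T_0$. Then $[t,t+T_0]$ contains either the end of one of the passages from $B^1$ to $B^2$ or the time $\zeta\wedge t_N$. Integrating over $t$ gives

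$$
e^{-N\Phi}w_z\lesssim 2+e^{-N\Phi}\max_{Z_2}w .
$$

Apply this with $Z_1$ consisting of the $j$ points with largest $w$, for $j=1,\dots,|Z|-1$. We obtain, uniformly in $t_N$,

$$
\max_Zw\lesssim\min_Zw+e^{N\bar f}. \tag{17}
$$

*Lower bound.* Take $t_N=e^{N\Gamma'}$ with $\bar f<\Gamma'<\Gamma$. At the global minimum of $f$ we have $w\le t_N$. By (16) and (17),

$$
\mathbb P(\tau\le t_N)\le\mathbb P(\zeta\le t_N)\lesssim e^{-N(\Gamma-\Gamma')}.
$$

For small $\delta$ this tends to zero. This proves the lower bound both in probability and for the mean.

*Upper bound.* The set of times $t<\zeta$ with $\tau\le t+N^2$ has length at most $N^2$, and it is empty unless $\tau\le\zeta+N^2$. By Lemma 8(b),

$$
e^{-N\Gamma}w_{z_*}\lesssim\mathbb P(\tau\le\zeta+N^2). \tag{18}
$$

Let $t_N\to\infty$. By (16)–(18), $\mathbb E\zeta\lesssim\max w\lesssim e^{N\Gamma}$. In particular $\zeta$ is finite almost surely, so (16) also gives $\max w\gtrsim e^{N\Gamma}$. By (17) and (A3), $w_{z_*}\gtrsim e^{N\Gamma}$. Now (18) yields $\mathbb P(\tau\le\zeta+N^2)\gtrsim1$.

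Starting from an arbitrary state, perform the following trial. Wait at most $2N^2$ for a visit to $B$ or $\mathcal T$. If $B$ is reached, continue until $N^2$ after the next occurrence of $\zeta$. By Lemma 8(c), the trial hits $\mathcal T$ with probability $\gtrsim1$, and its mean duration is $\lesssim e^{N\Gamma}$. Repeating it gives $\mathbb E\tau\lesssim e^{N\Gamma}$. Let $\delta\to0$. Markov's inequality gives the upper bound in probability. ∎

### 3.6. Game on the complete graph

*Proof of the corollary.* Write $J=3/4$ and $u=J\sum_am_a$. At a critical point of $F(x,\cdot)$, the unbiased communities have average $\tanh u$ and the biased Hawkes community has average $\tanh(u+Jn)$. These points correspond to the zeros of

$$
\phi(u)=u-J\big[x+\tanh(u+Jn)+n\tanh u\big].
$$

For large $n$ there is no zero with $1\le|u|\le n/2$, because $J\tanh1>1/2$. Moreover $\phi'<0$ for $|u|\le1$ and $\phi'>0$ for $|u|\ge n/2$. So there are exactly three zeros, located at $u=O(1/n)$ and $u=\pm Jn+O(1)$.

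The Hessian in $y$ is a positive diagonal matrix minus a matrix of rank one, and its determinant has the sign of $\phi'$. Thus the outer zeros are nondegenerate minima and the middle zero is a nondegenerate saddle. Since $F=-u^2/2J+O(n)$ up to an additive constant, we have $D(x)=\frac38n^2+O(n)$ uniformly in $x$.

At a critical point of $F$ we also have $x=\tanh s$, where $s=u+Jn$. The equation becomes

$$
s-\tfrac32\tanh s=Jn\big[1+\tanh(s-Jn)\big].
$$

As above, simple roots correspond to nondegenerate critical points. On the branch $y^-$, the variable $s$ is bounded, and the right side and its derivative tend to zero. There are three simple roots, with $x\to0$ and $x\to\pm m_0$. On the other two branches the derivative of $\tanh s$ tends to zero, so the roots are simple by the estimates used for $\phi'$. This proves (A1).

On the branch $y^-$ we have $f'(x)=\operatorname{artanh}x-s(x)$, where $s=J(x+\tanh s)+o(1)$ in $C^1$. Hence $f=O(1)$ and $\Delta=\frac38n^2+O(n)$. At the middle critical point $z$,

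$$
s'\to\frac J{1-J}=3,\qquad f''(z)\to-2,\qquad\gamma(z)\to2\lambda_0,\qquad\alpha(z)\to1-b .
$$

The outer critical points are minima, and there $\alpha\to1-m_0^2-b<0$. This proves (A2).

By (3), $\Gamma$ is of order $n^2$, so (A3) holds. If $b>1-2\lambda_0$, then $\rho(z)>1$ for large $n$, and $\Gamma=\Delta$. If $b<1-2\lambda_0$, then $\rho(z)\to2\lambda_0/(1-b)<1$. The claim follows from $\rho(z)\Delta\le\Gamma\le f(z)+\rho(z)D(z)$. ∎

## 4. Conclusions

Under assumptions (A1)–(A3), formula (2) gives the exponent of the transition time in an Ising game with Poisson and Hawkes agents. Spillover leaves the equilibria and the least action unchanged, yet it can shorten the lifetime exponentially. A necessary condition is a saddle at which the activity grows faster than the system escapes. The least action misses the effect because it takes $N\to\infty$ at fixed duration, whereas the decisive stay lasts a time of order $N$.

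The mechanism uses two features of the model: the activity does not saturate, and some agents do not respond to it at all. It therefore does not contradict the conclusion of [9] for a homogeneous population. We have treated only the first passage to the other branch. The pre-exponential factor, the stationary weights of the two branches, and games with several separate Hawkes activities are not addressed here.
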